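\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Sequence Reconstruction for Multi-Head Channels with Any Number of Sticky Insertions and Short Deletion Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A racetrack memory obtains several reads of a word from several heads, and a faulty shift causes a sticky insertion or a deletion in all reads at once. We ask how many heads are needed when the number of such errors is unlimited. In our model each shift moves the track by $0,1,\dots,b$ cells, the heads report simultaneously, the cells outside the word are blank, and no symbol is misread. The alphabet size $q$ and the bound $b$ are fixed. Earlier schemes with adjacent heads use about $\log_q n$ heads to reach constant redundancy at length $n$. We prove that the minimum number of heads with which almost every word can be reconstructed is $(1+o(1))\sqrt{b\log_q n}$ for $b\ge2$. For $b=1$, where only sticky errors occur, it is $\lceil \frac12+\sqrt{\frac12\log_q n}+o(1)\rceil$. With $m$ optimally placed heads, the gap between the capacity and one is $q^{-(1+o(1))m^2/b}$ for $b\ge2$ and $q^{-(2+o(1))m^2}$ for $b=1$, as $m\to\infty$. The upper bounds hold against adversarial shifts and come with polynomial-time reconstruction algorithms. The lower bounds hold for every placement of the heads, and their leading terms remain valid for i.i.d.\ shifts of full support.
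\end{abstract}

\section{Introduction}

Channels that lengthen or shorten runs go back to Levenshtein \cite{Lev65}, and both their capacity \cite{Mit08} and their codes \cite{DA10} have been studied. They arise in racetrack memories, where the track may fail to move or move too far \cite{CKVVY18}, and in nanopore sequencers \cite{MDSG16}. Both devices can supply several reads of the same data. This leads to the sequence reconstruction problem \cite{Lev01}: how many reads determine the stored word?

Pham, Chee, Cai and Vu \cite{PCCV25} answered this question for $t$ sticky insertions and $s$ sticky deletions, assuming that the reads are distinct but otherwise arbitrary. For words with $r$ runs and fixed $t,s$, their formula is of order $r^{t+s-1}$. A real device, however, has few reads, can delete entire runs, and makes a number of errors that grows with the length of the word. It also has a feature that the formula does not use. The reads of a racetrack memory come from heads at fixed distances, and all heads suffer the same shift errors.

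Chee, Kiah, Vardy, Vu and Yaakobi \cite{CKVVY18} introduced this multi-head model. They showed that $k+1$ well-separated heads correct $k$ deletions, or $k$ short bursts of sticky insertions, with at most one redundant bit. Sima and Bruck \cite{SB22} treated a constant number of errors with fewer heads. The closest works to ours are \cite{CKVVY18A,CEKVVY20}, which allow any number of sticky insertions together with short bursts of deletions. They use a block of adjacent heads and locate the errors by means of constrained de Bruijn sequences. The constraint costs at most one symbol once the block has about $\log_q n$ heads \cite[Thm.~8]{CEKVVY20}. Deletion codes for adjacent heads were studied further in \cite{YG26}. To our knowledge, the best placement of the heads and the least number of heads for an unlimited number of errors have not been determined.

In this work we determine the least number of heads asymptotically, and give placements that attain it. Suppose that each shift moves the track by between $0$ and $b$ cells, the heads report simultaneously, and no symbol is misread. Put
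\[
\kappa_1=2,\qquad \kappa_b=1/b\quad(b\ge2).
\]
Theorem~\ref{thm:main} shows that the optimal redundancy with $m$ heads is $n\,q^{-\kappa_b m^2+O(m\log m)}$, up to an additive term $1/m$. Hence about $\sqrt{\log_q n/\kappa_b}$ heads are necessary and sufficient to reconstruct almost every word, even if a constant fraction of the shifts is faulty. For the purely sticky channel, Theorem~\ref{thm:sticky} finds the number of heads to within one. Equally spaced heads, in contrast, cannot achieve bounded redundancy unless there are $\Omega(\log n)$ of them. These results concern correlated reads and almost all words, so they do not alter the worst-case formula of \cite{PCCV25}.

The quadratic exponent has a simple source. To hide a symbol, the channel must shift wrongly each time a head passes over it. Each of these errors goes unnoticed only if the symbols under all the other heads happen to repeat. If the distances between the heads are distinct, these coincidences involve different cells, so of the order of $m^2$ of them are required. Distinct distances are a classical design principle for antenna arrays \cite{Mof68}, and gapped probes are known to outperform contiguous ones in sequencing by hybridization \cite{PFU99}. Our construction also contains a short block of adjacent heads, used in the manner of \cite{CKVVY18A,CEKVVY20} for coarse synchronization.

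\section{Preliminaries}\label{sec:prelim}

Let $\Sigma_q=\{0,\dots,q-1\}$ and $[i:j]=\{i,\dots,j\}$. For sets of integers, $A+B$ and $A-B$ denote the sumset and the difference set. Logarithms are to base $q$. The integers $q\ge2$ and $b\ge1$ are fixed, and implied constants may depend on them.

A word $\bx\in\Sigma_q^n$ occupies the cells $1,\dots,n$ of a track. All other cells hold a blank $\bot\notin\Sigma_q$. A \emph{placement} is a set $D\subset\ZZ$ of $m$ heads. When the track is at position $i$, the heads see the \emph{column} $X_i=(x_{i+d})_{d\in D}$. A \emph{schedule} is a sequence $\theta_0,\dots,\theta_N$ such that
\[
\theta_0=-\max D,\qquad \theta_{j+1}-\theta_j\in[0:b],
\]
and $N$ is the first index with $\theta_N>n-\min D$. The \emph{output} is $Y=(X_{\theta_0},\dots,X_{\theta_N})$. The decoder receives $Y$ but not $\theta$. A step $0$ is a sticky insertion in every read, and a step $e\ge2$ is a burst of $e-1$ deletions. The number of these errors is not restricted.

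For example, let $\bx=0110$, $D=\{0,2\}$ and $b=2$. Under the schedule $-2,-1,0,0,1,3,4,5$, head $0$ reads $010$ and head $2$ reads $0111$, apart from blanks.

Two words are \emph{confusable} if they have a common output. For $b=1$, this happens exactly when their column sequences agree after consecutive equal columns are merged. Allowing sticky deletions of columns as well therefore changes nothing, and we call this case the \emph{sticky-insdel channel}. A word is \emph{reconstructible} if it is confusable with no other word of $\Sigma_q^n$. A \emph{zero-error code} is a set of pairwise non-confusable words; the reconstructible words form one. The \emph{redundancy} of $\cC\subseteq\Sigma_q^n$ is $\rho(\cC)=n-\log|\cC|$.

We also consider \emph{random shifts}, where the steps are i.i.d.\ with a fixed distribution $\pi$ that gives positive probability to every element of $[0:b]$. In that setting constants may also depend on $\pi$.

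We need three tools. The first supplies the positions of the heads.

\begin{lemma}\label{lem:ruler}
For every $g\ge1$ there is a set $S_g$ of $g$ integers, with $0\in S_g\subseteq[0:8g^3]$, such that every dilate $\{d_1,\dots,d_g\}=L\cdot S_g$, $L\ge1$, has the following properties. The differences $d_c-d_a$ with $c\ne a$ are distinct. For every set $H$ of these differences and every finite $Q\subset\ZZ$,
\begin{equation}\label{eq:sumset}
|Q+H|\ge|Q|\,|H|-3g\binom{|Q|}{2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For every prime $P$, Bose and Chowla \cite{BC62} construct $P$ residues modulo $P^3-1$ such that different multisets of three of them have different sums. Choose $P\in[g:2g]$, keep $g$ of the residues, and translate the smallest to $0$. Sums of two elements are then distinct too, and hence so are the differences.

For \eqref{eq:sumset}, it suffices to show that for $k\neq0$ the equation $(d_c-d_a)-(d_{c'}-d_{a'})=k$ has at most $3g$ solutions with $c'\ne a'$. If $c'=c$, the equation determines $(a,a')$, which gives at most $g$ solutions. If $c'\ne c$, fix $a$. Since triple sums are distinct, the value $d_c+d_{a'}-d_{c'}=k+d_a$ determines $c'$ and the multiset $\{c,a'\}$. This gives at most $2g$ further solutions.
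\end{IEEEproof}

The second tool counts words that avoid local patterns.

\begin{lemma}\label{lem:lll}
Let $\bx$ be uniform in $\Sigma_q^n$. For $u\in[1:n]$, let $\cE_u$ be an event determined by the symbols within distance $R$ of $u$. Suppose that $\sum_{|u'-u|\le2R}\Pr[\cE_{u'}]\le1/4$ for every $u$. Then the set of words that lie in no $\cE_u$ has redundancy at most $6\sum_u\Pr[\cE_u]$.
\end{lemma}
\begin{IEEEproof}
Put $y_u=2\Pr[\cE_u]\le1/2$. Then $\Pr[\cE_u]\le y_u\prod_{0<|u'-u|\le2R}(1-y_{u'})$. By the Lov\'asz local lemma \cite[Lemma~5.1.1]{AS}, no event occurs with probability at least $\prod_u(1-y_u)$. Finally, $-\log(1-y_u)\le3y_u$.
\end{IEEEproof}

The third tool is elementary. Given a graph on $[1:n]$, consider the event that a uniform word has equal symbols at the two ends of every edge. Its probability is $q^{-k}$ if the graph is a forest with $k$ edges. It is at most $q^{-k/2}$ if the graph has at least $k$ non-isolated vertices.

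Section~\ref{sec:confusable} constructs confusable words for an arbitrary placement. Section~\ref{sec:heads} proves the main theorem, and Section~\ref{sec:sticky} sharpens it for $b=1$. The algorithms are given in Section~\ref{sec:algo}.

\section{Confusable Words for an Arbitrary Placement}\label{sec:confusable}

In this section we show that, for any $D$, about $\kappa_bm^2$ coincidences are enough to hide a symbol. Put $V=-D$, so that a head is over cell $p$ exactly when the track position lies in $p+V$.

We first build two ways of moving the track side by side. Start from the sequence of pairs $(i,i)$, $i\in\ZZ$. For each maximal interval $[\tau+1:\tau+\ell]$ of $V$, put $k=\lfloor\ell/b\rfloor$ and replace the pairs $(i,i)$ of that interval by
\[
(\tau+e,\ \tau+e-1),\qquad e=b,2b,\dots,kb.
\]
If $k\ge1$ and $\ell\equiv-1\pmod b$, append one \emph{extra} pair, with $e=kb+1$. Call the resulting sequence $\Gamma$. Let $I$ be the set of second coordinates of the inserted pairs, and put
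\[
F=(I+D)\cup\{-1,0\}.
\]

\begin{lemma}\label{lem:detour}
Both coordinates of $\Gamma$ move by steps in $[0:b]$, and neither takes any value more than twice. Moreover,
\[
|F|\le2|D-D|\le2(m^2-m+1)\qquad\text{and}\qquad|F|\le\kappa_bm^2+2.
\]
\end{lemma}
\begin{IEEEproof}
Consider the passage from $(\tau,\tau)$ to $(\tau+\ell+1,\tau+\ell+1)$. If $k=0$, it is a single step of size $\ell+1\le b$. Otherwise it begins with a step $(b,b-1)$, followed by $k-1$ steps $(b,b)$. With an extra pair it ends with the steps $(1,1)$ and $(b-1,b)$. Without one, $\ell-kb\le b-2$, and it ends with the step $(\ell+1-kb,\ell+2-kb)$. Zero steps occur only for $b=1$, and never twice in a row in the same coordinate.

Since $I\subseteq V+\{-1,0\}$, we have $F\subseteq(D-D)+\{-1,0\}$. This gives the first bound, and the second for $b=1$.

Let $b\ge2$. Suppose that $h$ intervals of $V$ are shorter than $b$ and that $f$ intervals receive an extra pair. Then $f\le m/b$, and the total number of intervals is at most $h+m/b$. The number of inserted pairs that are not extra is at most $(m-h-(b-1)f)/b$, and each contributes at most $m$ elements to $I+D$. An extra pair adds a set $i+1+D$ to a set $i+D$ that is already present, so it contributes at most one new element per interval. Therefore
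\[
|I+D|\le\frac mb\bigl(m-h-(b-1)f\bigr)+f\Bigl(h+\frac mb\Bigr)
=\frac{m^2}{b}-h\Bigl(\frac mb-f\Bigr)-\frac{(b-2)mf}{b}\le\frac{m^2}b.
\]
\end{IEEEproof}

To use $\Gamma$ at many cells at once, we describe words and schedules by independent coordinates. A word is described by $x_1$ and the differences $z_v=x_{v+1}-x_v\bmod q$, for $v\in[1:n-1]$. A schedule is described by \emph{moves} $\omega_i=(h_i,e_i)$, $i\in\ZZ$. If the track arrives at a nonterminal position $i$, it is read $h_i\ge1$ times there and then advances by $e_i\in[1:b]$. Random shifts correspond to i.i.d.\ moves with $\Pr[\omega_i=(h,e)]=\pi_0^{h-1}\pi_e$.

Call $p\in[1:n]$ \emph{admissible} if $p+F$ contains neither $0$ nor $n$. In particular $2\le p\le n-1$. Put $Z_p=(p+F)\cap[1:n-1]$ and $T=V+[-b:1]$. The \emph{block} of $p$ consists of the variables $z_v$ with $v\in Z_p$ and $\omega_i$ with $i\in p+T$. We single out two values of the block.
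\begin{itemize}
\item \emph{State A:} $z_p=1$, the other differences are $0$, and the moves are those made by the first coordinate of $\Gamma+(p,p)$.
\item \emph{State B:} $z_{p-1}=1$, the other differences are $0$, and the moves are those made by the second coordinate of $\Gamma+(p,p)$.
\end{itemize}
Positions that the relevant coordinate does not visit get the move $(1,1)$.

\begin{lemma}\label{lem:swap}
Let $p$ be admissible. Changing its block from state A to state B changes the word but not the output, whatever the values of the other variables.
\end{lemma}
\begin{IEEEproof}
Let $\bx$ and $\bx'$ be the words before and after the change. They differ only at cell $p$, where $x'_p=x_{p+1}\ne x_p$. Hence $X_i=X'_i$ for $i\notin p+V$.

Next, $X_{p+i+1}=X'_{p+i}$ for $i\in I$. To see this, we check that $x_{v+1}=x'_v$ for all $v\in p+F$. This is clear for $v=p$. For the other $v\in Z_p$ it follows from $z_v=0$. For the remaining $v$, both symbols are blank, by admissibility. Thus the two words show equal columns at every pair of $\Gamma+(p,p)$.

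Outside $p+T$ the two schedules make the same moves and see the same columns. They enter a maximal interval of $p+T$ at one of its first $b$ positions. These positions precede every element of $p+V$ in the interval, so the entry is at a diagonal pair of $\Gamma+(p,p)$. The schedules then follow the two coordinates of this sequence. The last position of the interval is not in $p+V$ and is at most $n-\min D$, so they leave it together by a unit step. The outputs are therefore equal.
\end{IEEEproof}

In particular, $0^p1^{n-p}$ is not reconstructible when $p$ is admissible, and such a $p$ exists if $n\ge8m^2$. Reconstructing \emph{every} word thus takes $\Omega(\sqrt n)$ heads, which is why we consider almost all words.

\section{Minimum Number of Heads}\label{sec:heads}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $b\ge1$. There is a constant $C$ such that the following hold whenever $n\ge8m^2$.
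\begin{enumerate}
\item For every placement of $m$ heads, every zero-error code has redundancy at least $n\,q^{-\kappa_bm^2-Cm}$.
\item Under random shifts, for every placement of $m$ heads, every code that can be decoded with average success probability $\delta>0$ has redundancy at least $n\,q^{-\kappa_bm^2-Cm}-\log(1/\delta)$. Here $C$ also depends on $\pi$.
\item If $m\ge C$, there is a placement of $m$ heads with $\max D-\min D\le4m^7$ for which the set of reconstructible words has redundancy at most
\[
n\,q^{-\kappa_bm^2+Cm\log m}+1/m .
\]
\end{enumerate}
\end{theorem}

Substituting values of $m$ gives the number of heads, and letting $n\to\infty$ with $m$ fixed gives the capacity.

\begin{corollary}
There is a constant $C'$ such that the following hold as $n\to\infty$.
\begin{itemize}
\item With $\lceil\sqrt{\log n/\kappa_b}+C'\log\log n\,\rceil$ suitably placed heads, a fraction $1-o(1)$ of all words is reconstructible.
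\item With at most $\sqrt{\log n/\kappa_b}-C'$ heads, placed in any way, every zero-error code has redundancy at least $q^{\sqrt{\log n}}$. Under random shifts, every decoder recovers a uniform word with probability $o(1)$.
\end{itemize}
\end{corollary}

\begin{corollary}
With $m$ optimally placed heads, the zero-error capacity and the capacity under random shifts are both $1-q^{-\kappa_bm^2+O(m\log m)}$ $q$-ary symbols per cell, as $m\to\infty$.
\end{corollary}

We prove parts 1 and 2 in Subsection~\ref{ssec:lower} and part 3 in Subsection~\ref{ssec:upper}.

\subsection{Lower Bound}\label{ssec:lower}

Since $|F|\le2m^2$, at least $n-2|F|\ge n/2$ cells are admissible. The block of one cell shares a variable with at most $|F|^2+|T|^2=O(m^4)$ blocks. We can therefore choose $K=\Omega(n/m^4)$ admissible cells whose blocks are pairwise disjoint.

For part 1, call a chosen cell $p$ \emph{active} in $\bx$ if the differences on $Z_p$ are as in state A or as in state B. Partition $\Sigma_q^n$ into classes by allowing the state of each active cell to be switched. A word with $a(\bx)$ active cells lies in a class of size $2^{a(\bx)}$. Give each active cell the moves that belong to its state, and use $(1,1)$ elsewhere. By Lemma~\ref{lem:swap}, all words of a class then produce the same output. So a zero-error code $\cC$ contains at most one word per class, and
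\[
|\cC|\le\sum_{\bx}2^{-a(\bx)}=q^n\prod_{p\text{ chosen}}\bigl(1-q^{-|Z_p|}\bigr)\le q^n\bigl(1-q^{-|F|}\bigr)^K.
\]
Hence, for a constant $c_0>0$,
\begin{equation}\label{eq:lower}
\rho(\cC)\ge c_0\,m^{-4}\,n\,q^{-|F|}.
\end{equation}
Part 1 follows from Lemma~\ref{lem:detour}. For equally spaced heads, $|F|\le2|D-D|=4m-2$, so \eqref{eq:lower} shows that bounded redundancy requires $m\ge(\frac14-o(1))\log n$.

For part 2, let $\bx$ be uniform in $\Sigma_q^n$ and put $\eta=\min_e\pi_e$. The chosen blocks are independent. Each takes each of its two states with probability at least
\[
\mu=q^{-|F|}\eta^{2|T|}\ge q^{-\kappa_bm^2-O(m)}.
\]
We may therefore generate each block as follows. With probability $2\mu$ it is \emph{marked}, and a fair coin selects state A or B. Otherwise it is drawn from the appropriate residual distribution.

Condition on everything except the coins, and let $a$ be the number of marked blocks. By Lemma~\ref{lem:swap}, the $2^a$ outcomes of the coins give different words and the same output. Any decoder thus succeeds with probability at most $\mathbb E[2^{-a}]=(1-\mu)^K$. A decoder for $\cC$ with average success probability $\delta$ succeeds on a uniform word with probability at least $\delta|\cC|q^{-n}$. Hence $\rho(\cC)\ge K\mu/\ln q-\log(1/\delta)$, which proves part 2.

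\subsection{Upper Bound}\label{ssec:upper}

Throughout this subsection $m$ is sufficiently large. Let $w$ be the least integer with $w\ge16\log m$ and $b\mid m-w$. Put
\[
g=\frac{m-w}{b},\qquad\Delta=m^3,\qquad R=m^7,\qquad\{d_1<\dots<d_g\}=5\Delta\cdot S_g .
\]
Note that $d_1=0$ and $d_g+2\Delta\le R$. The placement is
\[
D=\bigl(-3R+[0:w-1]\bigr)\ \cup\ \bigcup_{a=1}^{g}\bigl(d_a+[0:b-1]\bigr).
\]
It consists of $g$ groups of $b$ adjacent heads and one \emph{rear group} of $w$ adjacent heads. Set $\beta=2$ if $b=1$, and $\beta=b$ otherwise. Then $\beta g^2=\kappa_bm^2-O(m\log m)$. Put $J=4\beta$.

We first list the patterns that a word should avoid. Write $W_v=(x_v,\dots,x_{v+w-1})$. A cell $v$ is \emph{ambiguous} if $W_v$ contains no blank and $W_v=W_{v'}$ for some $v'$ with $0<|v-v'|\le\Delta$.

A \emph{template} is a graph on the integers of the following form.
\begin{itemize}
\item For $b\ge2$, its edges are $\{f+e,\,f+e+\delta\}$ for $e\in[0:b-1]$, where $f\in[1-b:0]$ and $0<|\delta|\le\Delta$.
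\item For $b=1$, its edges are $\{-\delta,0\}$ and $\{0,\delta'\}$, where $\delta,\delta'\in[1:\Delta]$.
\end{itemize}
There are at most $\Delta^2$ templates. Each is a forest with $\beta$ edges and with vertices in $[-2\Delta:2\Delta]$. We say that $\bx$ \emph{matches} a template at $v$ if $x_{v+i}=x_{v+i'}$ for each of its edges $\{i,i'\}$. By Lemma~\ref{lem:ruler}, for every $u$ the intervals
\begin{equation}\label{eq:windows}
u+d_c-d_a+[-2\Delta:2\Delta],\qquad a\ne c,
\end{equation}
are pairwise disjoint. They lie in $[u-R:u+R]$, and those with $c<a$ lie to the left of $u$.

For $u\in[1:n]$, let $\cE_u$ be the event that at least one of the following holds.
\begin{enumerate}
\item[(B1)] $u\le4R$, and for some $e\in[1:b]$ the substrings of length $w-b$ starting at $u$ and at $u+e$ are equal and contain no blank.
\item[(B2)] Each interval $u+2wk+[0:b-1]$ with $0\le k<\lambda=\lfloor\Delta/(4w)\rfloor$ contains an ambiguous cell.
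\item[(B3)] $4R<u\le n-R$, and there are templates $G_1,\dots,G_g$ such that $\bx$ matches $G_a$ at $u+d_c-d_a$ for all but at most $J$ ordered pairs $a\ne c$.
\item[(B4)] $u>\max\{4R,n-R\}$, and there are templates $G_1,\dots,G_g$ such that $\bx$ matches $G_a$ at $u+d_c-d_a$ for all $c<a$.
\item[(B5)] $u>4R$, and there are a set $P\subseteq[u:u+R]\cap[1:n]$ of size $J$ and integers $\delta(y,a)$ with $0<|\delta(y,a)|\le\Delta$, for $y\in P$ and $a\in[1:g]$, such that
\[
x_v=x_{v+\delta(y,a)}\quad\text{whenever }v=y+d_c-d_a\notin P,\ y\in P,\ c<a.
\]
\end{enumerate}
A word is \emph{good} if it lies in no $\cE_u$.

\begin{lemma}\label{lem:good}
The set of good words has redundancy at most $n\,q^{-\kappa_bm^2+O(m\log m)}+1/m$.
\end{lemma}
\begin{IEEEproof}
We bound each pattern for a uniform word.

The probabilities of (B1), summed over $u$, total at most $4Rb\,q^{b-w}\le m^{-8}$.

In (B2) there are at most $(2b\Delta)^\lambda$ choices of the ambiguous cells and their partners. The $\lambda$ substrings $W_v$ occupy disjoint cells, so each choice imposes equalities with at least $\lambda w$ non-isolated vertices. Since $q^{w/4}\ge m^4\ge2b\Delta$, the probability is at most $q^{-\lambda w/4}\le q^{-m^3/20}$.

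In (B3) there are $q^{O(m\log m)}$ choices of the templates and the exceptional pairs. The intervals \eqref{eq:windows} are disjoint and lie in $[1:n]$, so each choice imposes a forest with at least $\beta(g(g-1)-J)$ edges. The probability is at most $q^{-\beta g^2+O(m\log m)}$.

In the same way, (B4) has probability at most $q^{-\beta g^2/2+O(m\log m)}$. It concerns at most $R$ cells, so its total is at most $m^{-8}$.

In (B5) there are $q^{O(m\log m)}$ choices of $P$ and of the numbers $\delta(y,a)$. By \eqref{eq:sumset}, each choice involves at least $J\binom g2-3g\binom J2-J=2\beta g^2-O(g)$ distinct cells $v$. They lie in $[1:n]$, and each must agree with another cell. The probability is at most $q^{-\beta g^2+O(m\log m)}$.

Each $\cE_u$ depends only on the symbols within distance $2R$ of $u$. By the bounds above, the probabilities of any $8R+1$ consecutive events sum to at most $1/4$. Lemma~\ref{lem:lll} completes the proof.
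\end{IEEEproof}

It remains to show that good words are reconstructible. We prove a stronger statement, which also gives the algorithm.

Let $Y$ be the output of $\bx$ under a schedule $\theta$. A \emph{partial word} has entries in $\Sigma_q\cup\{*\}$ on $[1:n]$ and blanks elsewhere. A schedule $\theta'$ \emph{fits} a partial word if it produces $Y$ from it, where each occurrence of $*$ may be matched with any symbol of $\Sigma_q$, but not with a blank. For $U\subseteq[1:n]$, let $\bx^U$ be obtained from $\bx$ by writing $*$ in the cells of $U$. A cell $u\in U$ is \emph{undecided} if, after some symbol other than $x_u$ is written in cell $u$ of $\bx^U$, some schedule fits the result. We call that schedule a \emph{witness} for $u$.

\begin{lemma}\label{lem:progress}
Let $\bx$ be good and let $U\ne\emptyset$. Then, for every schedule $\theta$, some cell of $U$ is not undecided.
\end{lemma}
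\begin{IEEEproof}
Suppose that every cell of $U$ is undecided, and let $p=\min U$. Let $\theta'$ be a witness for some $u\in U$. We use two facts repeatedly:
\begin{align}
&x_{\theta_j+d}=x_{\theta'_j+d}\quad\text{whenever $d\in D$ and }\theta'_j+d\notin U,\label{eq:agree}\\
&\theta_j\ne\theta'_j\quad\text{whenever $\theta_j$ or $\theta'_j$ lies in }u-D.\label{eq:differ}
\end{align}
The first holds because $\theta'$ fits. The second holds because otherwise $Y$ would show $x_u$ where $\theta'$ requires another symbol.

Let $v_j=\theta_j-3R$ and $v'_j=\theta'_j-3R$ be the first cells under the rear group. Let $j_0$ be the first index at which this group shows a nonblank symbol. As $w>b$, under either schedule $j_0$ is the first index at which the group reaches cell $1$, and the group then still covers cell $0$. A blank followed by a nonblank symbol reveals the position. Hence
\begin{equation}\label{eq:blank}
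v_{j_0}=v'_{j_0},\qquad\text{and}\qquad v_j=v'_j\ \text{ if }j\ge j_0\text{ and }\min\{v_j,v'_j\}\le0 .
\end{equation}

\emph{Step 1: $p>4R$.} Suppose that $p\le4R$, and let $\theta'$ be a witness for $p$. Let $j^*$ be the first index with $v'_{j^*}+w-1\ge p$. At this index the rear group covers $p$ under $\theta'$, so $v_{j^*}\ne v'_{j^*}$ by \eqref{eq:differ}. Let $j$ be the first index after $j_0$ with $v_j\ne v'_j$; then $j\le j^*$. Both $v_j$ and $v'_j$ lie in $v_{j-1}+[0:b]$, and both are positive by \eqref{eq:blank}. The $w-b$ cells starting at $v'_j$ end no later than cell $v'_{j-1}+w-1<p$. By \eqref{eq:agree}, they carry the same symbols as the $w-b$ cells starting at $v_j$. This is (B1), a contradiction.

\emph{Step 2: if $\theta'$ is a witness and $\theta_j$ or $\theta'_j$ lies in $[p-R:p+R]$, then $|\theta_j-\theta'_j|\le\Delta$.} By Step 1, $j\ge j_0$. Suppose that the claim fails. Let $j_1\le j$ be the first index after $j_0$ with $|v_{j_1}-v'_{j_1}|>\Delta$. Let $j_2$ be the last index in $[j_0:j_1-1]$ with $v_{j_2}=v'_{j_2}$.

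For $j_2<k<j_1$, monotonicity gives $\theta'_k\le p+R+\Delta$. So under $\theta'$ the rear group lies to the left of $p$. By \eqref{eq:agree} and \eqref{eq:blank}, $W_{v_k}=W_{v'_k}$, and this substring contains no blank. Thus $v_k$ and $v'_k$ are both ambiguous.

One of the sequences $v$ and $v'$ advances by more than $\Delta$ between the indices $j_2$ and $j_1$. It therefore passes through ambiguous cells that have gaps at most $b$ and span more than $\Delta-2b$. Since $2w\lambda\le\Delta/2$, this gives (B2) at the first of those cells, a contradiction.

\emph{Step 3: each group yields equalities.} Let $u\in U\cap[p:p+R]$ have the witness $\theta'$. Fix $a\in[1:g]$ and put $\tau=u-d_a$. Since the steps are at most $b$, there is an index $j$ with $\theta'_j\in[\tau-b+1:\tau]$. Put $\delta(u,a)=\theta_j-\theta'_j$. By \eqref{eq:differ} and Step 2, $0<|\delta(u,a)|\le\Delta$. By \eqref{eq:agree},
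\begin{equation}\label{eq:equal}
x_v=x_{v+\delta(u,a)}\quad\text{for all }c\in[1:g]\text{ and all }v\in\bigl(\theta'_j+d_c+[0:b-1]\bigr)\setminus U .
\end{equation}
Note that $\theta'_j+d_c+[0:b-1]$ contains the cell $u+d_c-d_a$.

We claim that there is a template $G_a$ that $\bx$ matches at $u+d_c-d_a$, for every $c\ne a$ whose interval \eqref{eq:windows} avoids $U$. For $b\ge2$ this is \eqref{eq:equal}.

For $b=1$ we have $\theta'_j=\tau$, and there is also an index $j'$ with $\theta_{j'}=\tau$. By \eqref{eq:differ} and Step 2, $0<|\theta'_{j'}-\tau|\le\Delta$. If $\theta_j<\tau$, then $j<j'$, and so $\theta'_{j'}>\tau$. Similarly, $\theta_j>\tau$ implies $\theta'_{j'}<\tau$. Thus $\theta_j$ and $\theta'_{j'}$ lie on opposite sides of $\tau$. Applying \eqref{eq:agree} at $j$ and at $j'$ gives $x_{\theta_j+d_c}=x_{\tau+d_c}=x_{\theta'_{j'}+d_c}$, which proves the claim.

\emph{Step 4: a forbidden pattern occurs at $p$.} There are three cases.
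\begin{itemize}
\item Suppose that $p>n-R$. The intervals \eqref{eq:windows} with $u=p$ and $c<a$ lie to the left of $p$, so they avoid $U$. Step 3 gives (B4).
\item Suppose that $p\le n-R$ and $|U\cap[p:p+R]|<J$. At most $J$ of the intervals \eqref{eq:windows} with $u=p$ meet $U$. Step 3 gives (B3).
\item Otherwise, let $P\subseteq[p:p+R]$ consist of the $J$ smallest elements of $U$. For $y\in P$ and $c<a$, the cell $y+d_c-d_a$ is smaller than $y$, so it belongs to $U$ only if it belongs to $P$. Applying \eqref{eq:equal} to a witness for each $y\in P$ gives (B5).
\end{itemize}
Each case contradicts the assumption that $\bx$ is good.
\end{IEEEproof}

Suppose now that a good word $\bx$ shares an output with some $\bx'\ne\bx$, and let $U$ be the set of cells where they differ. The schedule of $\bx'$ is a witness for every $u\in U$, contradicting Lemma~\ref{lem:progress}. So good words are reconstructible, and Lemma~\ref{lem:good} gives part 3 of Theorem~\ref{thm:main}.

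\section{A Sharper Formula for the Sticky-Insdel Channel}\label{sec:sticky}

For $b=1$ the rear group is unnecessary, and the error term in the exponent drops to $O(\log m)$.

\begin{theorem}\label{thm:sticky}
Let $b=1$ and fix $q\ge2$. There is a constant $C$ such that the following hold.
\begin{enumerate}
\item If $n\ge8m^2$, then for every placement of $m$ heads, every zero-error code has redundancy at least $C^{-1}m^{-4}\,n\,q^{-2m(m-1)}$.
\item If $m\ge C$ and $n\ge m^4$, then for $D=2\cdot S_m$ the set of reconstructible words has redundancy at most $C\,n\,q^{-2m(m-1)}+q^{-m/2}$.
\end{enumerate}
Consequently, let $\xi=\frac12+\sqrt{\frac12\log n}$ and fix $\varepsilon>0$. As $n\to\infty$, the fraction of reconstructible words tends to $1$ with $\lceil\xi+\varepsilon\rceil$ suitably placed heads. It tends to $0$ with any placement of at most $\xi-\varepsilon$ heads.
\end{theorem}

Part 1 is \eqref{eq:lower} with $|F|\le2(m^2-m+1)$. The last assertion follows from parts 1 and 2 and the identity $2m(m-1)=2(m-\frac12)^2-\frac12$. We now prove part 2.

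Let $B=\{v:x_v\ne x_{v+1}\}=\{0=v_0<v_1<\dots<v_r=n\}$ be the set of \emph{run boundaries} of $\bx$. For $D=2\cdot S_m$, put
\[
F=(D-D)+\{-1,0\},\qquad R=\max D+1=O(m^3).
\]
Then $F\subseteq[-R:R]$ and $|F|=2(m^2-m+1)$. Call a nonempty set $S\subseteq B\setminus\{0,n\}$ \emph{closed} if $(S+F)\cap B\subseteq S$.

\begin{lemma}\label{lem:closed}
Any output of $\bx$ determines its run symbols and the signs of all the numbers $v_l-v_k-e$, where $e\in D-D$. If neither $\bx$ nor its reversal has a closed set, then $(v_k)$ is the only integer sequence with $v_0=0$, $v_r=n$ and these signs. In particular, $\bx$ is reconstructible.
\end{lemma}
\begin{IEEEproof}
Each read shows the run symbols. Head $d$ crosses the boundary $v_k$ when the track moves from $v_k-d$ to $v_k-d+1$. This happens exactly once, and the output shows when. The order of these instants, including ties, is the order of the numbers $v_k-d$. This gives the signs.

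Let $(v'_k)$ be another sequence with the same endpoints and signs, and put $\delta_k=v_k-v'_k$. If $v_l=v_k+e$, then $\delta_l=\delta_k$. If $v_l=v_k+e-1$, then $v'_l\le v'_k+e-1$, so $\delta_l\ge\delta_k$. Hence $\{v_k:\delta_k>0\}$ is closed unless it is empty. Since $D-D$ is symmetric, the same argument applied to the reversed word rules out $\delta_k<0$.
\end{IEEEproof}

We next show that a closed set $S$ forces an unlikely local event. In a uniform word, each $v\in[1:n-1]$ fails to be a boundary with probability $1/q$, independently. Let $p=\min S$, and let $H$ be the set of the $\binom m2$ negative elements of $D-D$.

\emph{Case 1: $p\le R$.} If $S$ meets $i+D$, then every boundary in $i-1+D$ lies in $S$. Suppose that $i+D$ contains a boundary for every $i\in[1:R]$. Descending from $i=p$ then gives $0\in S$, which is impossible. So $i+D$ contains no boundary for some $i\in[1:R]$. For each $i$ this has probability $q^{-m}$.

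\emph{Case 2: $p>\max\{R,n-6R\}$.} By the minimality of $p$, the set $p+H\subseteq[1:n-1]$ contains no boundary. This has probability $q^{-m(m-1)/2}$ for each of at most $6R$ values of $p$.

\emph{Case 3: $R<p\le n-6R$.} Starting from $p$, collect successive elements of $S$ for as long as the gaps are at most $R$, and stop at five elements. Call the result $P$. Given $p$, there are at most $(4R+1)^4$ possible sets $P$, and $P+F\subseteq[1:n-1]$.
\begin{itemize}
\item If $|P|=5$, then $(P+H)\setminus P$ contains no boundary. By \eqref{eq:sumset}, it has at least $\frac52m^2-O(m)$ elements.
\item If $2\le|P|\le4$, then $(P+F)\setminus P$ contains no boundary. Since $|P+\{-1,0\}|\ge3$, it has at least $3m^2-O(m)$ elements, again by \eqref{eq:sumset}.
\item If $|P|=1$, then $(p+F)\setminus\{p\}$ contains no boundary. It has $2m(m-1)+1$ elements.
\end{itemize}
For each $p$, the union of these events has probability $O(q^{-2m(m-1)})$.

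Each event above depends only on the symbols within distance $6R$ of $i$ or $p$. Apply Lemma~\ref{lem:lll} to these events together with their mirror images. The words that avoid them all have redundancy
\[
O\bigl(n\,q^{-2m(m-1)}+Rq^{-m}\bigr),
\]
and they are reconstructible by Lemma~\ref{lem:closed}. This proves Theorem~\ref{thm:sticky}.

\section{Reconstruction Algorithm}\label{sec:algo}

We now show that the words used in the two upper bounds can be recovered in time polynomial in $n$, $m$ and the output length $N$.

\subsection{General Shifts}

Algorithm~\ref{alg:main} fills in a cell whenever only one symbol there admits a fitting schedule. This is a singleton consistency test, as used in constraint satisfaction.

\begin{algorithm}[h]
\SetKwInOut{KwIn}{Input}\SetKwInOut{KwOut}{Output}
\KwIn{the output $Y$, the length $n$, the placement $D$}
\KwOut{$\bx$ or \texttt{FAILURE}}
$\hat\bx\gets(*,\dots,*)$\;
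\While{$\hat\bx$ contains $*$}{
\ForEach{$u$ with $\hat x_u=*$}{
$A_u\gets\{\sigma\in\Sigma_q:\text{ some schedule fits $\hat\bx$ with $\sigma$ written in cell $u$}\}$\;
}
\lIf{no $A_u$ is a singleton}{\KwRet{\texttt{FAILURE}}}
choose $u$ with $A_u=\{\sigma\}$ and set $\hat x_u\gets\sigma$\;
}
\KwRet{$\hat\bx$}
\caption{Reconstruction from any number of shift errors}\label{alg:main}
\end{algorithm}

As long as the filled cells are correct, the true schedule shows that $x_u\in A_u$. The algorithm therefore never writes a wrong symbol, for any stored word. For the placement of Subsection~\ref{ssec:upper} and a good word, Lemma~\ref{lem:progress} provides a singleton in every round, so the algorithm returns $\bx$.

\textit{Time Complexity.} A fitting schedule is a path through the pairs $(j,i)$ for which the $j$-th column of $Y$ is compatible with position $i$, with edges $(j,i)\to(j+1,i+e)$ for $e\in[0:b]$. Its existence can be tested by dynamic programming in time $O(mN(n+m^7))$. The algorithm makes $O(n^2)$ tests.

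\subsection{Sticky Errors Only}

For $b=1$ and the placement of Theorem~\ref{thm:sticky}, read off the run symbols and the signs in Lemma~\ref{lem:closed}. Each sign is equivalent to one or two constraints of the form $v_l-v_k\le\text{const}$ with an integer constant. Together with $v_0=0$ and $v_r=n$, this system has a unique integer solution for every word counted in Section~\ref{sec:sticky}. The Bellman--Ford algorithm finds it.

\textit{Time Complexity.} There are $O(n)$ variables and $O(n^2m^2)$ constraints, so the total time is $O(mN+n^3m^2)$.

\section{Conclusion}

We have studied sequence reconstruction from synchronized heads when the shifts are bounded in size but any number of them may be faulty. The number of heads needed for almost all words is asymptotic to $\sqrt{\log_qn/\kappa_b}$, for adversarial and for random shifts alike. For the sticky-insdel channel we found it to within one head.

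Several questions remain. For $b\ge2$, our bounds on the number of heads differ by $O(\log\log n)$. For fixed $m$, the codes are obtained from the local lemma, and we give no efficient encoder for them. We have not tried to minimize the distance between the outermost heads. Finally, our analysis does not cover substitution errors.

\end{document}
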